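# A short convergence proof for a kurtosis optimization scheme in MISO equalization

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper concerns the algorithm of Castella and Moreau which maximizes the kurtosis contrast through line searches on a "reference-based" criterion. Their main theorem states that, for mutually independent i.i.d. sources with fourth-order cumulants of the same sign, the limit points of the algorithm are stationary provided that the iterates stay in a compact set. We prove it in a few lines from Pythagoras' theorem and the first-order condition of the line search. The proof needs no monotonicity of the contrast and no general convergence theorem. It dispenses with the sign condition and, for finite impulse response (FIR) equalizers, with the i.i.d. condition. Two complements concern the renormalized algorithms. Under the original source assumptions, a second short argument shows that their limit points are stationary. Without the sign condition, an example shows that this can fail.

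*Index Terms*—contrast function, reference system, scale invariance, line search, global convergence

## I. INTRODUCTION

### A. Generalities

Blind source separation aims at recovering independent signals from observations of their mixtures. In the multi-input/single-output (MISO) approach, one source is extracted at a time by maximizing a contrast function, typically the normalized kurtosis [2], [3]. "Reference-based" contrasts [4] replace the kurtosis by a cross-cumulant with a fixed signal. This cross-cumulant is quadratic in the equalizer and hence cheaper to optimize. The corresponding optimization schemes are surveyed in [5].

Castella and Moreau [1] proposed to update the reference after each line search, and proved global convergence to stationary points of the kurtosis contrast [1, Prop. 1]. Their proof, the only one we know of, has four stages. A lemma first treats the equality case of a weighted Cauchy–Schwarz inequality. A comparison of cumulants follows, which makes the contrast strictly increasing outside the stationary set. The line search is then shown to be a closed point-to-set mapping by a result in [6]. Zangwill's theorem [7] concludes.

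None of these stages is needed. Each step of the algorithm is orthogonal to the current iterate, so a bounded run has vanishing steps. The first-order condition of the line search then makes the limiting gradient orthogonal to itself.

Both ingredients are classical. The norm drift of tangent gradient updates is known in adaptive filtering [8] and is pointed out in [1, Sec. IV-A], where it is regarded as a numerical drawback. The Pythagorean identity behind it is used in [9] to analyze fixed-step gradient descent on scale-invariant losses. The orthogonality of successive gradients is standard in the analysis of steepest descent [10]. What is new here, to our knowledge, is that these two facts suffice even though the criterion changes at every step. The contributions are:

- a short proof of [1, Prop. 1], under weaker assumptions on the sources (Proposition 1),
- a short proof that the renormalized algorithms have stationary limit points under the assumptions of [1] (Proposition 2),
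- an example showing that the sign condition cannot be dropped from the latter result (Proposition 3).

Section II gives the model and Section III states the main result. Section IV deals with renormalization and Section V concludes. The proof of the main result is Appendix A. Appendices B and C prove the two complements and are not needed for it.

### B. Notations

Signals are real- or complex-valued. For zero-mean jointly stationary signals $y(n)$ and $z(n)$, omitting the time index, we write

$$
\mathcal C_z\{y\}\triangleq\mathrm{Cum}\{y,y^*,z,z^*\}
=\mathbb E\{|yz|^2\}-\mathbb E\{|y|^2\}\mathbb E\{|z|^2\}-|\mathbb E\{yz^*\}|^2-|\mathbb E\{yz\}|^2 .
\tag{1}
$$

Filters are identified with their impulse responses and carry the real scalar product $\langle\mathbf w,\mathbf v\rangle\triangleq\Re\sum_p\mathbf w(p)\mathbf v(p)^H$. Norms, limits and gradients refer to this product. The complex gradient of [1] differs from ours by a positive factor, which does not affect the iterates.

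## II. MODEL AND ASSUMPTIONS

### A. Convolutive mixture

The $Q$ observations are obtained from $N$ sources through a stable, that is absolutely summable, mixing filter:

$$
\mathbf x(n)=\sum_{p\in\mathbb Z}\mathbf M(p)\mathbf s(n-p).
$$

A $1\times Q$ equalizer $\mathbf w$ and a $1\times Q$ reference filter $\mathbf v$ have the outputs

$$
y(n)=\sum_p\mathbf w(p)\mathbf x(n-p),\qquad z(n)=\sum_p\mathbf v(p)\mathbf x(n-p).
$$

The associated global filters are $\mathbf g=\mathbf w\star\mathbf M$ and $\mathbf t=\mathbf v\star\mathbf M$. Both $\mathbf w$ and $\mathbf v$ range over a space $\mathcal H$, which consists either of the FIR filters of a given length $D$ or of all square-summable filters.

### B. Assumptions on the sources

The assumptions of [1] are the following ones.

**A1.** Each source $s_i(n)$ is stationary, with zero mean, unit variance and a finite nonzero fourth-order cumulant $\kappa_i\triangleq\mathcal C_{s_i}\{s_i\}$.

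**A2.** The source processes are mutually independent.

**A3.** (a) Each source is i.i.d. (b) All the $\kappa_i$ have the same sign.

A1 and A2 are in force throughout. When $\mathcal H$ is not an FIR space we also assume A3(a). This ensures that the outputs have fourth moments, and more precisely that, for some constant $c$,

$$
\mathbb E\{|y|^4\}\le c\,\|\mathbf w\|^4\qquad\text{for all }\mathbf w\in\mathcal H .
\tag{2}
$$

For FIR filters, (2) follows from Minkowski's inequality. Under A3(a), independence and the multilinearity of cumulants give

$$
\mathbb E\{|y|^2\}=\|\mathbf g\|^2,\qquad
\mathcal C_z\{y\}=\sum_{i,p}\kappa_i\,|g_i(p)|^2|t_i(p)|^2
\tag{3}
$$

for finitely supported $\mathbf g$ and $\mathbf t$. By (1), $\mathbb E\{|y|^4\}\le(3+\max_i|\kappa_i|)\|\mathbf g\|^4$. This bound and (3) extend by density to square-summable $\mathbf g$ and $\mathbf t$, and (2) follows since $\mathbf M$ is stable.

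## III. SEPARATION METHOD

### A. Contrast function

Let $\Omega\subset\mathcal H$ be the set of filters whose output has nonzero power. For $\mathbf w,\mathbf v\in\Omega$, the reference-based criterion and the kurtosis contrast are

$$
\mathcal I(\mathbf w,\mathbf v)\triangleq\left|\frac{\mathcal C_z\{y\}}{\mathbb E\{|y|^2\}\,\mathbb E\{|z|^2\}}\right|^2,
\qquad
\mathcal J(\mathbf w)\triangleq\mathcal I(\mathbf w,\mathbf w).
$$

By (1), (2) and Hölder's inequality, the numerator and the two powers are continuous polynomials in $(\mathbf w,\mathbf v)$. Hence $\Omega$ is open and $\mathcal I$ is continuously differentiable on $\Omega\times\Omega$.

The criterion $\mathcal I$ is unchanged when either output is multiplied by a nonzero constant. It is also symmetric, so that, with $\nabla_1$ the gradient in the first argument,

$$
\nabla\mathcal J(\mathbf v)=2\nabla_1\mathcal I(\mathbf v,\mathbf v).
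\tag{4}
$$

### B. Optimization algorithm

The basic algorithm of [1] reads as follows.

> **Algorithm Alg.0.** Choose $\mathbf v_0\in\Omega$. For $k=0,1,2,\dots$:
>
> - set $\mathbf d_k=\nabla_1\mathcal I(\mathbf v_k,\mathbf v_k)$,
> - take a maximizer $\alpha_k$ of $\alpha\mapsto\mathcal I(\mathbf v_k+\alpha\mathbf d_k,\mathbf v_k)$,
> - set $\mathbf v_{k+1}=\mathbf v_k+\alpha_k\mathbf d_k$.

The search may run over $\alpha\in\mathbb R$ or over $\alpha\ge0$, among the steps for which the criterion is defined. Ties are broken arbitrarily. As in [1], the statements concern an infinite sequence produced by the algorithm, so each maximum is attained.

The following result is proved in Appendix A.

**Proposition 1:** *Assume A1 and A2, and assume either that the filters are FIR of a given length or that A3(a) holds. Let $(\mathbf v_k)_{k\in\mathbb N}$ be a bounded sequence generated by* **Alg.0**. *Then the limit $\mathbf v^*$ of any convergent subsequence belongs to $\Omega$ and satisfies $\nabla\mathcal J(\mathbf v^*)=0$.*

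### C. Comments

Compact sets are bounded, so Proposition 1 contains [1, Prop. 1], which assumes A1–A3 and that the iterates lie in a compact set. Like that result, it asserts neither that the whole sequence converges nor that $\mathbf v^*$ is separating.

It is asked in [1, Sec. III-C] whether the theorem survives without A3. Proposition 1 answers yes for FIR filters, and shows that A3(b) is superfluous for square-summable filters as well. Indeed, the proof uses the signal model only through the smoothness, symmetry and scale invariance of $\mathcal I$.

## IV. CONVERGENCE ISSUES

### A. Renormalization

Two variants are used in practice [1].

- **Alg.1** performs the step of **Alg.0** and then rescales $\mathbf v_{k+1}$ to unit output power.
- **Alg.2** starts from $\mathbf v_k$ and performs $l_{\max}\ge1$ successive renormalized gradient line searches on $\mathcal I(\cdot,\mathbf v_k)$. The last point is $\mathbf v_{k+1}$.

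Renormalization erases the norm growth on which Appendix A relies, and Proposition 1 does not cover these variants. The next result, proved in Appendix B, covers them under the source assumptions of [1].

**Proposition 2:** *Assume A1–A3 and let $(\mathbf v_k)_{k\in\mathbb N}$ be generated by* **Alg.0**, **Alg.1** *or* **Alg.2**. *Then $\mathcal J(\mathbf v_k)$ is nondecreasing, and the limit $\mathbf v^*$ of any convergent subsequence belongs to $\Omega$ and satisfies $\nabla\mathcal J(\mathbf v^*)=0$. No boundedness is assumed.*

### B. Related optimization methods

Proposition 2 rests on the inequality $2ab\le a^2+b^2$, applied term by term to the expansion (3), which is also the starting point of [1, App. B]. Under A3 it gives

$$
2\sqrt{\mathcal I(\mathbf w,\mathbf v)}\le\sqrt{\mathcal J(\mathbf w)}+\sqrt{\mathcal J(\mathbf v)} .
\tag{5}
$$

Thus $2\sqrt{\mathcal I(\cdot,\mathbf v)}-\sqrt{\mathcal J(\mathbf v)}$ lies below $\sqrt{\mathcal J}$ on all of $\Omega$ and touches it at $\mathbf v$. The analogy drawn in [1] with minorization-maximization methods [11] therefore becomes exact for this surrogate. Convexity is used in a similar way for fixed-point algorithms in [12]. The passage to the limit in Appendix B is the usual one for surrogate methods, see for example [13].

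### C. Cumulants of different signs

The sign condition cannot be removed from Proposition 2, nor boundedness from Proposition 1. The following is proved in Appendix C.

**Proposition 3:** *There exist four real sources satisfying A1, A2 and A3(a), an invertible instantaneous mixture and an initial filter of length $D=1$ for which* **Alg.1** *alternates between two non-stationary points of $\mathcal J$. From the same initial filter,* **Alg.0** *is unbounded and has a subsequence-free divergence, in the sense that $\|\mathbf v_k\|\to\infty$, while its rescaled iterates alternate between the same two points.*

## V. CONCLUSION

For bounded runs of **Alg.0**, the stationarity of limit points follows from scale invariance and the exact line search. The signs of the cumulants play no part in it. They matter for the renormalized algorithms: under A1–A3 one elementary inequality gives stationarity, whereas with mixed signs **Alg.1** may cycle.

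## APPENDIX A
## PROOF OF PROPOSITION 1

*Proof:* Let $\mathbf v_{k_j}\to\mathbf v^*$, and let $\mathbf u$ be any filter with zero output, for instance $\mathbf u=0$. The output of $\mathbf v_k+\tau(\mathbf v_k-\mathbf u)$ is $1+\tau$ times that of $\mathbf v_k$, so $\mathcal I(\mathbf v_k+\tau(\mathbf v_k-\mathbf u),\mathbf v_k)$ does not depend on $\tau>-1$. Differentiating at $\tau=0$ gives $\langle\mathbf d_k,\mathbf v_k-\mathbf u\rangle=0$. By Pythagoras' theorem,

$$
\|\mathbf v_{k+1}-\mathbf u\|^2=\|\mathbf v_k-\mathbf u\|^2+\|\mathbf v_{k+1}-\mathbf v_k\|^2 .
\tag{6}
$$

Hence $\|\mathbf v^*-\mathbf u\|\ge\|\mathbf v_0-\mathbf u\|>0$ for every such $\mathbf u$, which means that $\mathbf v^*\in\Omega$. Summing (6) with $\mathbf u=0$ gives $\sum_k\|\mathbf v_{k+1}-\mathbf v_k\|^2\le\sup_k\|\mathbf v_k\|^2<\infty$. Therefore $\mathbf v_{k_j+1}\to\mathbf v^*$ as well.

The derivative of $\alpha\mapsto\mathcal I(\mathbf v_k+\alpha\mathbf d_k,\mathbf v_k)$ cannot be positive at the maximizer $\alpha_k$, that is,

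$$
\big\langle\nabla_1\mathcal I(\mathbf v_{k+1},\mathbf v_k),\,\nabla_1\mathcal I(\mathbf v_k,\mathbf v_k)\big\rangle\le0 .
$$

Letting $k=k_j\to\infty$ yields $\|\nabla_1\mathcal I(\mathbf v^*,\mathbf v^*)\|^2\le0$, and $\nabla\mathcal J(\mathbf v^*)=0$ by (4). ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

*Proof:* By (3) and A3(b),

$$
\sqrt{\mathcal I(\mathbf w,\mathbf v)}=\sum_{i,p}|\kappa_i|\,\frac{|g_i(p)|^2}{\|\mathbf g\|^2}\,\frac{|t_i(p)|^2}{\|\mathbf t\|^2},
$$

and $2ab\le a^2+b^2$ gives (5).

In all three algorithms, $\mathbf v_{k+1}$ is at least as good for $\mathcal I(\cdot,\mathbf v_k)$ as the result of the first line search. Hence, for every $\alpha\ge0$ with $\mathbf v_k+\alpha\mathbf d_k\in\Omega$,

$$
2\sqrt{\mathcal I(\mathbf v_k+\alpha\mathbf d_k,\mathbf v_k)}\le2\sqrt{\mathcal I(\mathbf v_{k+1},\mathbf v_k)}\le\sqrt{\mathcal J(\mathbf v_{k+1})}+\sqrt{\mathcal J(\mathbf v_k)} .
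\tag{7}
$$

Taking $\alpha=0$ shows that $\mathcal J(\mathbf v_k)$ is nondecreasing.

Let $\mathbf v_{k_j}\to\mathbf v^*$. We have $\mathbf v^*\in\Omega$, by (6) for **Alg.0** and by the unit output power for the other two algorithms. Monotonicity and continuity give $\mathcal J(\mathbf v_k)\le\mathcal J(\mathbf v^*)$ for all $k$, so (7) implies $\mathcal I(\mathbf v_k+\alpha\mathbf d_k,\mathbf v_k)\le\mathcal I(\mathbf v^*,\mathbf v^*)$.

Set $\mathbf d^*=\nabla_1\mathcal I(\mathbf v^*,\mathbf v^*)=\lim_j\mathbf d_{k_j}$. Since $\Omega$ is open, we may let $k=k_j\to\infty$ for each small enough $\alpha\ge0$, and we obtain

$$
\mathcal I(\mathbf v^*+\alpha\mathbf d^*,\mathbf v^*)\le\mathcal I(\mathbf v^*,\mathbf v^*).
$$

The derivative of the left-hand side at $\alpha=0$ is $\|\mathbf d^*\|^2$. Thus $\mathbf d^*=0$, and (4) concludes. ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

*Proof:* Take $(\kappa_1,\dots,\kappa_4)=(-1,-1,5,8)$. Such sources exist: with $m_i=\kappa_i+3$, let $s_i(n)$ take each of the values $\pm\sqrt{m_i}$ with probability $1/(2m_i)$, and the value $0$ otherwise.

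We work with the global row vectors $\mathbf g=\mathbf w\mathbf M\in\mathbb R^4$, in terms of which $\mathcal I=\tilde{\mathcal I}^2$ with

$$
\tilde{\mathcal I}(\mathbf g,\mathbf t)=\frac{\sum_i\kappa_ig_i^2t_i^2}{\|\mathbf g\|^2\|\mathbf t\|^2}.
$$

Let $\Pi$ be the plane spanned by the orthogonal vectors $\mathbf e=(1,1,1,0)$ and $\mathbf f=(1,-1,0,1)$. Set $\mathbf a=2\mathbf e+\mathbf f$ and $\mathbf b=2\mathbf e-\mathbf f$. The isometry $\sigma(\mathbf g)=(g_2,g_1,g_3,-g_4)$ preserves $\tilde{\mathcal I}$, fixes $\mathbf e$ and reverses $\mathbf f$, so it exchanges $\mathbf a$ and $\mathbf b$.

*1) Maximizers in the plane:* A direct computation gives

$$
\tilde{\mathcal I}(\xi\mathbf e+\eta\mathbf f,\mathbf a)=\frac{10\xi^2-16\xi\eta-2\eta^2}{45(\xi^2+\eta^2)} .
$$

The quadratic form in the numerator has eigenvalues $14$ and $-6$, and $(2,-1)$ is an eigenvector for $14$. Hence $\mathcal I(\cdot,\mathbf a)$ is maximal on $\Pi\setminus\{0\}$ exactly at the multiples of $\mathbf b$. By symmetry, the same holds with $\mathbf a$ and $\mathbf b$ exchanged.

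*2) Search directions:* We have $\sum_i\kappa_ia_i^4=6$ and $\|\mathbf a\|^2=15$. The gradient of $\mathcal I(\cdot,\mathbf a)$ at $\mathbf a$ is therefore a positive multiple of

$$
\mathbf r=(5\kappa_ia_i^3-2a_i)_i=(-141,-7,196,38).
$$

Likewise, the gradient of $\mathcal I(\cdot,\mathbf b)$ at $\mathbf b$ is a positive multiple of $\mathbf r'=\sigma(\mathbf r)$. If $\mathbf P$ is the orthogonal projector onto $\Pi$, then $\mathbf r\mathbf P=16(\mathbf e-2\mathbf f)$ and $\mathbf r'\mathbf P=16(\mathbf e+2\mathbf f)$.

Let $\mathbf P'$ be the orthogonal projector onto $\{\mathbf r,\mathbf r'\}^\perp$. A vector annihilated by both $\mathbf P$ and $\mathbf P'$ is a combination of $\mathbf r$ and $\mathbf r'$ with zero projection on $\Pi$. It is zero, because $\mathbf r\mathbf P$ and $\mathbf r'\mathbf P$ are linearly independent. Thus $\mathbf P+\mathbf P'$ is positive definite, and we choose the invertible mixing matrix $\mathbf M=(\mathbf P+\mathbf P')^{1/2}$.

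*3) Iterates:* At the filter $\mathbf a\mathbf M^{-1}$, the gradient with respect to $\mathbf w$ is a positive multiple of $\mathbf r\mathbf M^T\ne0$, so this filter is not stationary. The search direction in global coordinates is

$$
\mathbf r\mathbf M^T\mathbf M=\mathbf r\mathbf P=16(\mathbf e-2\mathbf f).
$$

The search line thus lies in $\Pi$, and it contains $\mathbf a+\frac43(\mathbf e-2\mathbf f)=\frac53\mathbf b$. By part 1), this point is the unique maximizer on the line. In the same way, $\mathbf b\mathbf M^{-1}$ is not stationary and the step from $\mathbf b$ leads to $\frac53\mathbf a$.

Start from $\mathbf v_0=\mathbf a\mathbf M^{-1}/\sqrt{15}$. By scale invariance, **Alg.1** alternates between $\mathbf v_0$ and $\mathbf b\mathbf M^{-1}/\sqrt{15}$, and the $k$th iterate of **Alg.0** is $(5/3)^k$ times that of **Alg.1**. ∎

## REFERENCES

[1] M. Castella and E. Moreau, "New kurtosis optimization schemes for MISO equalization," *IEEE Trans. Signal Processing*, vol. 60, no. 3, pp. 1319–1330, 2012.

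[2] J. K. Tugnait, "Identification and deconvolution of multichannel linear non-Gaussian processes using higher order statistics and inverse filter criteria," *IEEE Trans. Signal Processing*, vol. 45, no. 3, pp. 658–672, 1997.

[3] C. Simon, P. Loubaton, and C. Jutten, "Separation of a class of convolutive mixtures: a contrast function approach," *Signal Processing*, vol. 81, no. 4, pp. 883–887, 2001.

[4] M. Castella, S. Rhioui, E. Moreau, and J.-C. Pesquet, "Quadratic higher-order criteria for iterative blind separation of a MIMO convolutive mixture of sources," *IEEE Trans. Signal Processing*, vol. 55, no. 1, pp. 218–232, 2007.

[5] M. Castella, E. Moreau, and V. Zarzoso, "A survey of kurtosis optimization schemes for MISO source separation and equalization," in *Advances in Heuristic Signal Processing and Applications*. Springer, 2013.

[6] D. G. Luenberger, *Linear and Nonlinear Programming*, 2nd ed. Addison-Wesley, 1984.

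[7] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

[8] S. C. Douglas, S. Amari, and S.-Y. Kung, "On gradient adaptation with unit-norm constraints," *IEEE Trans. Signal Processing*, vol. 48, no. 6, pp. 1843–1847, 2000.

[9] S. Arora, Z. Li, and K. Lyu, "Theoretical analysis of auto rate-tuning by batch normalization," in *Proc. Int. Conf. on Learning Representations*, 2019, arXiv:1812.03981.

[10] H. B. Curry, "The method of steepest descent for non-linear minimization problems," *Quarterly of Applied Mathematics*, vol. 2, pp. 258–261, 1944.

[11] D. R. Hunter and K. Lange, "A tutorial on MM algorithms," *The American Statistician*, vol. 58, no. 1, pp. 30–37, 2004.

[12] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Networks*, vol. 14, no. 4, pp. 943–949, 2003.

[13] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM Journal on Optimization*, vol. 23, no. 2, pp. 1126–1153, 2013.
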